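# Nearly Tight Bounds for the VC-Dimension of Bounded Fan-in Recurrent Networks of Threshold Units and One Linear Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recurrent networks of $h$ threshold units and $l$ linear units, with $w$ adjustable weights, that run for $r$ repetitions on a constant input. Suppose first that the fan-in is bounded by a constant, at least 9. For $l=0$ the largest VC-dimension is $O(w\log w)$. For fixed $l\ge2$ and $r\ge\log w$ it is $\Theta(wr)$. For $l=1$ we show that it is $\Omega(r+w\sqrt r)$ and $O(r+w\sqrt r\log^5(wr))$. Suppose next that the fan-in is unrestricted, the depth is bounded by a sufficiently large constant, and there are at most $h$ inputs. For fixed $l\ge1$ and $r$ large enough in terms of $h$, the largest VC-dimension is then $\Theta(hr\log h)$, although $w$ can be $\Theta(h^2)$. Thus the bound $\Omega(wr\log h)$ that Sakurai stated for one linear unit is attained with $w=\Theta(h)$, but cannot be extended to these dense networks.

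## 1. Introduction

The VC-dimension of a network governs the number of examples needed to train it [3]. Divided by the number $w$ of weights, it also tells how many bits a weight can usefully hold. In a feedforward network of $h$ threshold units this number is $O(\log h)$ [2]. Koiran and Sontag showed that linear units can raise it to order $w$ [6]. They also showed that recurrent networks with analog units reach VC-dimension $\Omega(wr)$ on input sequences of length $r$ [7].

Sakurai [10] considered recurrent networks whose input may be held constant while the loop is repeated $r$ times. With threshold units alone, the VC-dimension then stops growing at $O(wh)$. His last theorem (Theorem 9.4, stated without proof) says that some networks with a single linear unit reach $\Omega(wr\log h)$. He aims at lower bounds for every $w$ from $\Theta(h)$ to $\Theta(h^2)$, so one may ask whether a single linear unit lets all the weights of a network hold order $r$ bits each. The upper bounds obtained by region counting [5], [7], [10] are at least of order $wr$ and do not exclude this.

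We show that it does not, and we find what it gives instead. For bounded fan-in and constant input the results are as follows.

| Linear units | Lower bound | Upper bound |
|---|---|---|
| none | | $O(w\log w)$ |
| one | $\Omega(r+w\sqrt r)$ | $O(r+w\sqrt r\log^5(wr))$ |
| a fixed number, at least two | $\Omega(wr)$ | $O(wr+w\log w)$ |

The middle row is the main result. To our knowledge, neither its lower bound nor any upper bound of smaller order than $wr$ was known.

For arbitrary fan-in we determine the term linear in $r$. If the depth is $s$ and the one linear unit has $m$ weights, the coefficient of $r$ is at most $m\min\{m,\,s\log(1+h/s)\}$. This order is attained for $m\le h$. At bounded depth, therefore, Sakurai's bound can hold for all large $r$ only if a constant fraction of the weights belong to the linear unit. With any number of linear units, the weights that neither enter nor leave a linear unit contribute only $o(r)$. These upper bounds also assume constant input, and Theorem 6.3 shows that the assumption cannot simply be dropped.

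The square root arises as follows. To read one more bit of a weight of a threshold unit, the linear unit must reproduce all the bits read so far. It cannot hold them still, because its value is multiplied by the same factor at every repetition. It can rotate them as a queue, and then the $i$-th bit costs about $i$ repetitions. Our upper bound shows that no choice of real weights does much better.

Several ingredients are borrowed. Reading a weight by successive comparisons is the method of [10, Theorem 9.3]. Doron-Arad, Mehalel and Mossel [4] run it in a shift register and also spend quadratically many steps. In both works the network grows with the number of bits read from a weight, whereas ours does not. Keeping a word in the digits of a real number is familiar from [12], and Theorem 6.2 is standard bit extraction [1], [6], [7]. Šíma [13] classifies networks by their number of analog units, with respect to the languages they accept. The sources of the counting tools are given where they are used.

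## 2. Terminology

A *network* has real external inputs, $h\ge1$ threshold units and $l$ linear units. Each unit forms a weighted sum of its incoming values and a bias. A *linear unit* outputs this sum. A *threshold unit* outputs 1 if the sum is positive and 0 otherwise.

The network runs for $r$ *repetitions*. A *delayed* connection carries the output that its source had in the previous repetition, and carries 0 in the first. The undelayed connections form an acyclic graph. From one unit to another there is at most one connection of each kind. The external output is that of a designated threshold unit in repetition $r$. The external input is constant in time, except in the last assertion of Theorem 6.3.

We take all connections leaving linear units to be delayed. An undelayed use of a linear unit can be removed by substituting its weighted sum. For $l=1$ this adds no unit, lengthens no path, and at most doubles the largest fan-in.

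All weights, biases included, are adjustable real numbers, and $w$ is their number. The *fan-in* of a unit is its number of weights, and $k$ is the largest fan-in. When $l=1$, the fan-in of the linear unit is $m$. The *depth* $s$ is the largest number of threshold units on a path of undelayed connections, so the threshold units fall into $s$ layers.

A set of inputs is *shattered* if each of its dichotomies is realized by some choice of the weights. The *VC-dimension* is the largest size of a shattered set.

We write $\log$ for $\log_2$ and $[P]$ for the truth value of $P$. The *scale* of a real number $x\ne0$ is the integer $\lfloor\log|x|\rfloor$.

## 3. Tools for determining the VC-dimensions

Recall that $p$ hyperplanes divide $\mathbb R^v$ into at most $(p+1)^v$ open regions. For polynomials we use the following consequence of Warren's theorem [14], [5].

**Theorem 3.1.** *Any $p\ge1$ real polynomials of degree at most $d\ge1$ in $v$ variables take at most $(8edp)^v$ sign vectors in $\{-1,0,1\}^p$.*

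**Lemma 3.2.** *Let $f_1,\dots,f_p$ be nonzero vectors in $\mathbb R^v$. The system $\theta\cdot f_t<d_t$ has no solution if and only if there are positive numbers $\mu_t$, on a nonempty set of at most $v+1$ indices, such that*
$$\sum\mu_tf_t=0,\qquad \sum\mu_td_t\le0,$$
*and each $\mu_t$ is, up to sign, a minor of the matrix formed by these $f_t$.*

*Proof.* By Carver's theorem [11, §7.8], there is no solution if and only if some nonzero $\mu\ge0$ satisfies the displayed conditions. Such a $\mu$ is a sum of vectors on extreme rays of the cone $\{\mu\ge0:\sum\mu_tf_t=0\}$, and one of the summands also satisfies them. On the support of an extreme ray the linear relation is unique up to a factor. Hence the support has at most $v+1$ elements, and Cramer's rule expresses the relation by minors. □

The next lemma is a form of an observation of Goemans, reported by Radzik [8].

**Lemma 3.3.** *Let $\xi_1,\dots,\xi_d$ be real. The nonzero numbers $\sum n_i\xi_i$ with integers $|n_i|\le M$ have $O(d\log(2dM))$ distinct scales.*

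*Proof.* Suppose they have $S$ scales. Choose $S'=\lceil S/2\rceil$ positive ones whose scales differ pairwise by at least 2. Each is more than twice the next smaller one, so their subset sums are distinct. These sums have coefficients of absolute value at most $S'M$. Thus $2^{S'}\le(2S'M+1)^d$, which gives the bound. □

## 4. The VC-dimension of networks with linear units

**Theorem 4.1.** *Fix $k\ge9$ and $l$. Let $r\ge4$ and let $w$ exceed a suitable constant. Consider networks with constant input, at most $w$ weights, at most $l$ linear units and fan-in at most $k$. Their largest VC-dimension is*

1. *$O(w\log w)$ if $l=0$;*
2. *$\Omega(r+w\sqrt r)$ and $O(r+w\sqrt r\log^5(wr))$ if $l=1$;*
3. *$\Theta(wr)$ if $l\ge2$ and $r\ge\log w$.*

**Theorem 4.2.** *Fix $l\ge1$ and a sufficiently large constant $s$. Let $h$ exceed a suitable constant and let $r$ be sufficiently large in terms of $h$. Consider networks of depth at most $s$ with at most $h$ threshold units, $l$ linear units and $h$ constant inputs. Their largest VC-dimension is $\Theta(hr\log h)$. For $l=1$ it suffices that $r\ge h^{13}$.*

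Section 5 proves the upper bounds and Section 6 the lower bounds. We do not know whether a logarithmic factor is needed in Theorem 4.1(2).

## 5. Upper bounds

We begin with what direct region counting gives.

**Theorem 5.1.** *The VC-dimension is $O(w(k+lkr+\log w))$.*

*Proof.* Fix an input. The weighted sum at a threshold unit is a polynomial in the weights. It is determined by the current Boolean inputs of the unit and by the Boolean inputs that the linear units have received so far. This leaves at most $2^{k+lkr}$ polynomials per unit, each of degree at most $2^{lr}$. Their signs determine the computation. If $N$ points are shattered, Theorem 3.1 gives $2^N\le(8e\,2^{lr}Nh\,2^{k+lkr})^w$. □

The next two theorems separate the weights into those that contribute in proportion to $r$ and those that do not.

**Theorem 5.2.** *Let $l=1$, and put $B=\min\{m,\,s\log(1+h/s)\}$ and $L=\log(2hkr)$. For constant input the VC-dimension is at most*
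$$mBr+O\!\left(hk^6\sqrt r\,L^5\right).$$
*If the weights of the linear unit are held fixed, the term $mBr$ can be dropped.*

**Theorem 5.3.** *Fix a network with $l\ge1$. Let $w'$ be the number of weights that belong to linear units or to connections leaving them. For constant input and $r\to\infty$, the VC-dimension is at most*
$$w'\,l\,s\log(1+h/s)\,r+o(r).$$

Theorems 5.1 and 5.2 give the upper bounds of Theorem 4.1. In Theorem 4.2 the numbers $k$, $m$ and $w'$ are $O(h)$, and there are finitely many networks for each $h$. Its upper bounds therefore follow from the three theorems above.

The main step is to describe cheaply what one threshold unit does on one input.

### 5.1. One threshold unit on one input

A *filter* consists of an $l\times l$ matrix $A$, an $l\times lk$ matrix $C$ and a row vector $\alpha\in\mathbb R^l$. A *record* is a sequence $(z_t,\sigma_t,\zeta_t)$, $1\le t\le r$, with
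$$z_t\in\{0,1\}^k\setminus\{0\},\qquad \sigma_t=\pm1,\qquad \zeta_t\in\{0,1\}^{lk}.$$
Its *signal* $y_t$ is defined by
$$\mathbf y_1=0,\qquad \mathbf y_{t+1}=A\mathbf y_t+C\zeta_t,\qquad y_t=\alpha\mathbf y_t .$$
The record is *realizable* for the filter if some $\theta\in\mathbb R^k$ satisfies $\sigma_t(y_t-\theta\cdot z_t)>0$ for all $t$.

In the application, $\zeta_t$ lists the Boolean inputs of the linear units. The vector $z_t$ lists those of the threshold unit, and $\sigma_t$ is the sign of its weighted sum.

Fix an integer $1\le T\le r$. Put $\rho_g=\alpha A^g$, and let $Q$ be the set of all sums $\sum_{0\le g<T}\rho_gC\zeta^{(g)}$ with 0–1 vectors $\zeta^{(g)}$. Take at most $k+l+1$ vectors $(z,\rho_g)$ with $z\in\{0,1\}^k$ and $0\le g<T$. Consider the quotients
$$\frac{\pm\mu_1q_1\pm\dots\pm\mu_pq_p}{\mu_1},\qquad p\le k+l+1, \tag{5.1}$$
where $q_i\in Q$ and the $\mu_i$ are nonzero minors of the matrix of those vectors. Let $\Sigma_T$ be the set of scales of all nonzero quotients obtained in this way. It depends on the filter but not on the record.

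**Lemma 5.4.** *For each filter there is a decoding rule with the following property. Every realizable record has a* hint *of*
$$R=O\Big(\big(r/T+k|\Sigma_T|\big)\big((k+l)^2\log(2r)+\log(1+|\Sigma_T|)\big)\Big)$$
*bits such that the rule computes each $\sigma_t$ from the hint, $z_1,\dots,z_t$ and $y_1,\dots,y_t$.*

*Proof.* Fix $\theta$ realizing the record and put $e_t=y_t-\theta\cdot z_t$. Cut the time axis into *windows* of length $T$, the last possibly shorter. If $t=t_0+g$ lies in the window starting at $t_0$, put $f_t=(z_t,\rho_g)$. Then $y_t=\rho_g\mathbf y_{t_0}+q_t$ with $q_t\in Q$, and so
$$e_t=q_t+\xi\cdot f_t, \tag{5.2}$$
where $\xi=(-\theta,\mathbf y_{t_0})$ is the same throughout the window.

The decoder keeps a set $\Theta$ containing $\theta$, initially $\mathbb R^k$. Call a time $t$ *open* if the sign of $y_t-\theta'\cdot z_t$ is not constant for $\theta'\in\Theta$. At the other times the decoder knows $\sigma_t$.

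We divide each window into consecutive *epochs*, and change $\Theta$ only between epochs. An epoch ends in a *conflict* as soon as the system
$$\sigma_t\,\eta\cdot f_t>0\qquad(t\text{ an open time of the epoch so far})$$
has no solution $\eta$. If this never happens, the epoch ends with the window.

For each epoch, the hint gives its last time, the sign at that time, and whether there is a conflict. It also names a region of the arrangement of the at most $2^kT$ hyperplanes $\eta\cdot(z,\rho_g)=0$, $z\neq0$. The region is chosen to contain a solution for the open times before the last time. These data determine every $\sigma_t$ of the epoch.

In a conflict, Lemma 3.2 gives at most $k+l+1$ open times of the epoch and positive $\mu_t$, minors up to sign, with $\sum\mu_t\sigma_tf_t=0$. By (5.2),
$$\sum\mu_t|e_t|=\sum\mu_t\sigma_tq_t .$$
Let $t^*$ give the largest term on the left, and let $i$ be the scale of this sum divided by $\mu_{t^*}$. Then $i\in\Sigma_T$ and
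$$\frac{2^i}{k+l+1}\le|e_{t^*}|<2^{i+1}. \tag{5.3}$$
We call $i$ the scale of the conflict.

Put $G=(k+l+1)\,k\cdot k!$. The hint now also gives $t^*$, $i$ and the integer $\lfloor Ge_{t^*}/2^i\rfloor$, whose absolute value is at most $2G$. The decoder retains in $\Theta$ only those $\theta'$ that give the same integer. From then on, any two values of $\theta'\cdot z_{t^*}$ on $\Theta$ differ by less than $2^i/G$.

We claim that the vectors $z_{t^*}$ of the conflicts of one scale $i$ are linearly independent. Otherwise take the first that lies in the span of the earlier ones. There are at most $k$ earlier ones, and by Cramer's rule its coefficients have absolute value at most $k!$. During its epoch, any two values of $\theta'\cdot z_{t^*}$ on $\Theta$ therefore differ by less than
$$k\cdot k!\cdot 2^i/G=2^i/(k+l+1).$$
By (5.3), $t^*$ was not open, a contradiction.

So there are at most $k|\Sigma_T|$ conflicts and at most $\lceil r/T\rceil+k|\Sigma_T|$ epochs. Each epoch uses $O((k+l)^2\log(2r)+\log(1+|\Sigma_T|))$ bits. □

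There are exponentially many quotients (5.1), but they have few scales.

**Lemma 5.5.** *The following bounds hold uniformly over filters.*

1. *If $l=1$ and $\alpha\in\{0,\pm1\}$, then $|\Sigma_T|=O(k^2T\log^4(2kT))$.*
2. *For fixed $k$ and $l$, $|\Sigma_T|=O(T^{2l+2})$.*

*Proof.* Let $X$ be the set of scales of the denominators in (5.1), and $Y$ that of the nonzero numerators. We may assume $Y\ne\emptyset$. The scale of a quotient is the difference of the two scales or one less, so $|\Sigma_T|\le2|Y-X|$.

For (2), expand the determinants. A denominator is a combination, with bounded integer coefficients, of the $O(T^l)$ products of at most $l$ entries of the $\rho_g$. A numerator is such a combination of $O(T^{l+1})$ products, the extra factor being an entry of some $\rho_gC$. Lemma 3.3 gives $|X||Y|=O(T^{2l+1}\log^2(2T))$.

For (1), write $A=(a)$ and $C=(c_1,\dots,c_k)$. Put $M=(k+1)!$ and $\Lambda=\log(2kT)$. A denominator is $P(a)$ for an integer polynomial $P$ of degree less than $T$ whose coefficients have absolute sum at most $M$. Hence the product of one numerator and $p$ denominators is an integer combination of the numbers $a^gc_j$ with $g<(p+2)T$. Its coefficients have absolute value at most $(k+2)M^{p+1}$.

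By Lemma 3.3 these products have $O((p+1)^2k^2T\Lambda)$ scales. The scale of such a product exceeds the sum of the scales of its factors by a number between 0 and $p$. Writing $pX$ for the $p$-fold sumset, with $0X=\{0\}$, we obtain
$$|pX|\le|Y+pX|=O\big((p+1)^3k^2T\Lambda\big).$$
The sizes $|pX|$ thus cannot keep doubling, and some $p=O(\Lambda)$ has $|X+pX|\le2|pX|$.

We finish with Ruzsa's triangle inequality [9]. Fix one representation $y-x$ of each element of $Y-X$. The map $(y-x,c)\mapsto(y+c,x+c)$, $c\in pX$, is injective. Therefore
$$|Y-X|\,|pX|\le|Y+pX|\,|X+pX|,$$
and $|Y-X|\le2|Y+pX|=O(k^2T\Lambda^4)$. □

Suppose $l=1$ and $\alpha\in\{0,\pm1\}$. If $\sqrt r\ge L^2$, take $T=\lceil\sqrt r/L^2\rceil$. Otherwise use the $r$ signs themselves as the hint. In both cases
$$R=O(k^5\sqrt r\,L^3). \tag{5.4}$$
For arbitrary fixed $k$ and $l$, the choice $T=\lceil r^{1/(2l+3)}\rceil$ gives
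$$R=O\big(r^{1-1/(2l+3)}\log(2r)\big). \tag{5.5}$$

### 5.2. The whole network

The *history* of an input is the list of the outputs of all threshold units in all repetitions. Its *driving sequence* is the part of the history that is fed to the linear units.

**Lemma 5.6.** *Let $Z$ be the largest number of driving sequences that one input can have as the weights vary. If $l=1$, then $\log Z\le Br+O(hk^2L)$. For any fixed network, $\log Z\le ls\log(1+h/s)\,r+O(1)$.*

*Proof.* Fix the input. Given the weights, each pair of a threshold unit and a setting of its Boolean inputs defines a 0–1 function of the linear outputs $\mathbf y\in\mathbb R^l$. Call the set of joint values of these at most $h2^k$ functions the *type* of the weights. The number of types is bounded independently of $r$ and of the input.

Given the type and all earlier outputs, a layer of $h_i$ units has at most $(h_i+1)^l$ possible output vectors. Indeed, after its hyperplanes are shifted slightly, each such vector occurs on an open region. So each type allows at most
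$$\prod_i(h_i+1)^{lr}\le(1+h/s)^{slr}$$
histories.

For $l=1$ the functions have the form $[\alpha y+\beta>0]$. The type is determined by the signs of all $\alpha$, $\beta$ and $\alpha\beta'-\alpha'\beta$. These are $O(h^24^k)$ polynomials of degree at most 2 in at most $hk$ weights. Hence there are $2^{O(hk^2L)}$ types. Finally, $Z\le2^{mr}$ holds trivially. □

*Proof of Theorems 5.2 and 5.3.* Let $N\ge2$ points be shattered. By Theorem 5.1, $\log N=O(L)$ in Theorem 5.2 and $\log N=O(\log r)$ in Theorem 5.3. Fix one weight vector for each dichotomy. After lowering the biases of the threshold units slightly, we may assume that none of them has weighted sum 0 on these points.

For Theorem 5.3, let $\lambda$ be the vector of the $w'$ weights in the statement. For Theorem 5.2, let $\lambda$ be the $m$ weights of the linear unit. In that case we also rescale each threshold unit so that its weight $\alpha$ from the linear unit lies in $\{0,\pm1\}$, and we spend $2h$ bits to list these values. Let $v$ be the length of $\lambda$.

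Each point $x$ and threshold unit $j$ give a record. The vectors $z_t$ and $\zeta_t$ consist of a constant 1 and the relevant Boolean inputs, padded with zeros. Biases and external inputs are absorbed into the coefficients of the constant 1. This is where we use that the input is constant. The record is realizable for the filter determined by $x$, $j$ and $\lambda$. We shall encode all $N$ histories.

*Step 1: replacing $\lambda$.* Given a point, a unit and a driving sequence, each $y_t$ is a polynomial in $\lambda$ of degree at most $r$. Form all sums $\sum\mu_ty_t$ with at most $k+1$ terms and integers $|\mu_t|\le k!$. Over all points, units and possible driving sequences there are at most $NhZ\,(r(2\,k!+1))^{k+1}$ such polynomials. By Theorem 3.1 their sign vector at $\lambda$ can be named with
$$v\log Z+O\big(vk^2\log(2Nhkr)\big) \tag{5.6}$$
bits.

Choose in advance a representative $\lambda^*$ of each sign vector. By Lemma 3.2, applied to the vectors $\sigma_tz_t$, the realizability of a record depends only on these signs. So every true record is also realizable for the filter given by $\lambda^*$, and has a hint for that filter.

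*Step 2: few records need a hint.* We use the usual error bound for consistent hypotheses [3] along a random order, in the spirit of the sequential covers of [15].

A *guess* for unit $j$ is a choice of the at most $(l+1)k$ weights of $j$ and of the linear units. A guess *fails* at $x$ if, when it is fed the true $z_t$ and $\zeta_t$ of $x$, it gets some output of $j$ wrong. By Theorem 3.1, the guesses have at most $\Gamma=(8eNr^2)^{(l+1)k}$ distinct failure sets among the $N$ points.

Order the points at random. Before each point, choose by a fixed rule a guess for $j$ that fails at none of the earlier points. The rule sees only those points and their histories. Such a guess exists, since the true weights qualify. Call $(x,j)$ *bad* if the chosen guess fails at $x$.

Let $\delta_i$ be the largest density of a failure set that misses the first $i$ points. Then $\Pr[\delta_i>\epsilon]\le\Gamma e^{-\epsilon i}$, so $\mathbb E\,\delta_i\le(1+\ln\Gamma)/i$. The next point is bad for $j$ with probability at most
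$$\frac N{N-i}\,\mathbb E\,\delta_i\le(1+\ln\Gamma)\Big(\frac1i+\frac1{N-i}\Big).$$
The first point gives at most $h$ bad pairs. Summing over $i$ and $j$, the expected number of bad pairs is $O(hlk\log^2(Nr))$. By Markov's inequality and averaging, there is one order in which at least half of the dichotomies have at most
$$E=O(hlk\log^2(Nr))$$
bad pairs. Fix this order.

*Step 3: decoding.* Describe each of these dichotomies by the data of Step 1, the list of its bad pairs, and a hint for each bad pair. The decoder takes the points in order and simulates the network repetition by repetition and layer by layer. For a bad pair it uses the hint, with the signal computed from $\lambda^*$. For any other pair it uses the guess. Both methods need only outputs that have already been decoded. The decoder thus recovers every history, and hence the dichotomy. Consequently
$$N-1\le 2h+v\log Z+O\big(vk^2\log(2Nhkr)\big)+E\big(R+\log(2Nh)\big).$$

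For $l=1$, Lemma 5.6 and (5.4) turn this into Theorem 5.2. If the weights of the linear unit are fixed, Step 1 and its cost (5.6) are not needed. For a fixed network, $E=O(\log^2r)$, and Lemma 5.6 with (5.5) gives Theorem 5.3. □

## 6. Lower bounds

The constructions use three standard devices.

- AND, OR and NOT are threshold units of fan-in at most 3. So a fixed finite automaton takes $O(1)$ such units, with its state carried by delayed connections.
- For an integer input $v$, the bit $[v=j]$ is the AND of $[v>j-\frac12]$ and $[v<j+\frac12]$.
- A linear unit can be given an initial value $u$, which may be an input or a constant. Let it compute $y(t)=ay(t-1)+(a-1)u+c(t)$. Then $Y=y+u$ satisfies $Y(0)=u$ and $Y(t)=aY(t-1)+c(t)$, and a threshold unit can read $Y(t-1)$ from $y(t-1)$ and $u$.

### 6.1. One linear unit

**Theorem 6.1.** *For all $W\ge1$ and $r\ge4$ there is a network with one linear unit, two constant inputs, $O(W)$ weights, fan-in at most 9 and depth $O(\log(2W))$ that shatters $W(\lfloor\sqrt r\rfloor-1)$ points. Only $W$ biases of threshold units depend on the dichotomy.*

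*Proof.* Put $\kappa=\lfloor\sqrt r\rfloor-1$. We identify a word $d_0d_1\cdots d_\kappa$ over $\{0,\dots,4\}$ with the base 5 fraction $0.d_0d_1\cdots d_\kappa$. Numerical order is then lexicographic order.

For $1\le i\le\kappa$, let $u_i$ be the word with $d_0=4$, $d_i=2$ and all other digits 1. The points are the pairs $(u,v)=(u_i,j)$ with $1\le j\le W$. Given desired outputs $b_{j,i}\in\{0,1\}$, let $\theta_j$ be the word with $d_0=4$ and $d_i=3b_{j,i}$ for all $i\ge1$.

The linear unit holds a word $Y$, initially $u$. In repetition $t$ the network computes the following from $Y=Y(t-1)$.

1. The leading digit $d$, from the four bits $[Y>c/5-5^{-\kappa-2}]$, $1\le c\le4$.
2. The bit $\gamma=\bigvee_j\big([v=j]\wedge[\theta_j>Y]\big)$, by a binary tree of OR units.
3. A digit $d'$, by the automaton described below.
4. The new value $Y(t)=5Y-d+5^{-\kappa-1}d'$.

Step 4 removes the leading digit and appends $d'$. The digits $d$ and $d'$ reach the linear unit as three bits each, so its fan-in is 9.

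The automaton has a one-bit store, initially empty, and an output bit. When $d=4$, it puts $\gamma$ into the store and sets $d'=4$. When $d\in\{1,2\}$ and the store holds a bit $b$, it sets $d'=3b$ and empties the store. If in this case $d=2$, it also sets the output bit to $b$. In all other cases it sets $d'=d$ and changes nothing.

Call $\kappa+1$ repetitions a *round*. We claim that on the point $(u_i,j)$, round $p\le\kappa$ starts with a word that agrees with $\theta_j$ in positions $0,\dots,p-1$ and with $u_i$ in the remaining positions. This is true for $p=1$.

Suppose it is true for $p$. Digit $p$ of $Y$ is then 1 or 2, while digit $p$ of $\theta_j$ is 0 or 3. So the bit stored at the start of the round is $b_{j,p}$. During the round the word makes one full rotation. The only digit changed is the first one in $\{1,2\}$, namely digit $p$, and it becomes $3b_{j,p}$. This proves the claim.

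The digit 2 is replaced in round $i$. At that moment the output bit becomes $b_{j,i}$, and it never changes again. Since $\kappa(\kappa+1)\le r$, the points are shattered. □

The construction also works for dense networks. Let $W=h^2$, supply a pair of indices $(v,v')$, and let the $j$-th of $h$ comparing units receive $\sum_{j'}\theta_{j,j'}[v'=j']$ in place of a bias. With a single OR unit in place of the tree, this gives $\Omega(h^2\sqrt r)$ with $O(h)$ units and bounded depth. The linear unit still has fan-in 9.

Next we store the data in the weights of the linear unit itself.

**Theorem 6.2.** *Let $J,p\ge1$ and $b,r\ge2$. There is a network with three constant inputs and one linear unit, of fan-in $J+pb+3$, that shatters $J(pb-1)(r-1)$ points. It has $O(J+p2^b)$ threshold units, $O(J+p^2b2^b)$ weights and depth $2p+O(1)$.*

*Proof.* Put $\beta=pb$. Let $\theta_j$, $1\le j\le J$, be a binary fraction made of $r-1$ blocks of $\beta$ bits. The first bit of each block is 0 and the others are desired outputs. The point that asks for bit $i\ge2$ of block $\tau$ of $\theta_j$ is
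$$(u,v,v')=(2^{-\tau\beta-1},\,j,\,i).$$
The linear unit starts at $u$ and computes
$$Y(t)=2^\beta Y(t-1)-D(t)+\sum_j\theta_j\,[v=j\text{ and }t=1],$$
where $D(t)$ is the integer formed by the first $\beta$ bits of $Y(t-1)$. The condition $t=1$ is detected from the delayed output of a unit that always outputs 1.

The bits of $D(t)$ are found in $p$ stages of two layers each. In stage $g$, a layer of $2^b-1$ units subtracts the bits already found from $Y(t-1)$ and compares the remainder with multiples of $2^{-gb}$. Each of the next $b$ bits is a linear combination of these comparisons. Non-strict comparisons are available because $Y$ is always a multiple of $2^{-r\beta}$.

Since $D(1)=0$, the value $Y(1)$ is $\theta_j$ with the first bit of block $\tau$ set to 1. The following repetitions read its blocks in turn. When a block begins with 1, the output unit copies its bit number $v'$ and keeps it. □

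Three choices of the parameters are of interest.

- With $J=p=1$ and $b=2$, a network of constant size and fan-in at most 9 shatters $r-1$ points. Together with Theorem 6.1 this proves the lower bound in Theorem 4.1(2).
- With $p=1$ and $b=\lceil\frac12\log J\rceil+2$, both $w$ and $h$ are $\Theta(J)$, the depth is bounded, and the VC-dimension is $\Omega(wr\log h)$. This proves Theorem 9.4 of [10] and the lower bound in Theorem 4.2.
- For $m,s\le h$, take $J=m$, $b=1+\min\{m,\lceil\log(1+h/s)\rceil\}$ and $p=\min\{s,\lceil m/b\rceil\}$. The network has $O(h)$ units, depth $O(s)$ and a linear unit of fan-in $O(m)$. It shatters $\Omega(mBr)$ points, so the first term of Theorem 5.2 has the right order.

### 6.2. Two linear units

With one linear unit, the weight that a threshold unit gives to it can be normalized to $0$ or $\pm1$. With two, the ratio of the two weights survives the normalization, and it can be read at one bit per repetition.

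**Theorem 6.3.** *For all $W,r\ge1$ there is a network with two linear units, two constant inputs, $O(W)$ weights and fan-in at most 9 that shatters $Wr$ points. One linear unit suffices if a further real input may vary in time.*

*Proof.* The points are $(u,v)=(2^i,j)$ with $1\le i\le r$ and $1\le j\le W$. For desired outputs $b_{j,i}$, let $\theta_j$ be the binary fraction $0.b_{j,1}\cdots b_{j,r}1$. The linear units compute
$$P(0)=2,\quad P(t)=2P(t-1),\qquad Y(0)=0,\quad Y(t)=2Y(t-1)+\gamma(t),$$
where
$$\gamma(t)=\bigvee_j\big([v=j]\wedge[\theta_jP(t-1)-2Y(t-1)>1]\big)$$
is computed by a binary tree as before.

Suppose $Y(t-1)$ is the integer with binary digits $b_{v,1},\dots,b_{v,t-1}$. Then $2^t\theta_v-2Y(t-1)$ lies strictly between $b_{v,t}$ and $b_{v,t}+1$, so $\gamma(t)=b_{v,t}$. By induction this holds for all $t$. The output unit copies $\gamma(t)$ when $|P(t-1)-u|<1$ and keeps it.

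For the last assertion, replace $P(t-1)$ by an external input whose value in repetition $t$ is $2^t$. □

This completes the proof of Theorem 4.1.
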